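# On the exact depth of monotone ReLU networks and ICNNs in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the depth of input convex neural networks (ICNNs) and monotone ReLU networks of unrestricted width. A maximum of $m$ affine functions can always be computed by an ICNN of depth $m-1$. We prove that this bound is attained, for every $m$, by an explicit function of two variables, and also by a three-dimensional polytope with $m$ vertices. The previous lower bound in these dimensions, due to Bakaev, Brunck, Hertrich, Reichman and Yehudayoff, was $\Omega(\sqrt m)$. Consequently, for every $k$ there is a depth-$2$ ReLU network of size $O(k)$ whose function has ICNN depth exactly $k+1$. The threshold $m-1$ persists under approximation. We also prove that the ICNN depth of every simplicial $3$-polytope is at least linear in its graph diameter. The proofs use the convexity of linear regions in place of isoperimetry.

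## 1 Introduction

A ReLU network is a circuit whose gates compute affine functions or the function $\mathsf{ReLU}(u)=\max\{0,u\}$. Depth is one of its basic resources. If the weights and the size are unrestricted, then two hidden layers suffice for every continuous piecewise affine function [6]. Restricting the signs of the weights changes the picture. This paper determines the worst-case depth under two such restrictions.

We follow the conventions of [2]. A network is a finite directed acyclic graph, so skip connections are allowed. Its *depth* is the largest number of ReLU gates along a path. Write $\mathsf{CPWL}_n$ for the continuous piecewise affine functions on $\mathbb R^n$, and $\mathsf{ReLU}_{n,k}$ for those computed in depth at most $k$. The *pieces* of a function are the distinct affine functions that agree with it on some non-empty open set.

A network is *monotone* if all its weights are non-negative; biases are arbitrary. An *ICNN* may in addition use arbitrary affine functions of the inputs. The corresponding classes are $\mathsf{ReLU}^+_{n,k}\subseteq \mathsf{ICNN}_{n,k}$. Thus $\mathsf{ICNN}_{n,0}$ consists of the affine functions, and for $k\ge1$ the members of $\mathsf{ICNN}_{n,k}$ are the finite sums

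$$g=L+\sum_r \mathsf{ReLU}(g_r),\qquad L\text{ affine},\quad g_r\in\mathsf{ICNN}_{n,k-1}. \tag{1}$$

All these functions are convex. The *ICNN depth* of a function is the least $k$ for which it lies in $\mathsf{ICNN}_{n,k}$. The ICNN depth of a polytope $P$ is that of its support function $h_P(x)=\max_{p\in P}\langle p,x\rangle$.

A convex function in $\mathsf{CPWL}_n$ with pieces $p_1,\dots,p_m$ has ICNN depth at most $m-1$ (see [7]), because it equals

$$\max_i p_i=p_1+\mathsf{ReLU}\big(p_2-p_1+\mathsf{ReLU}(p_3-p_2+\dots+\mathsf{ReLU}(p_m-p_{m-1}))\big). \tag{2}$$

This network has a single neuron in each layer. Our main result, Theorem 2, says that there are functions on the plane for which no amount of width saves even one of these layers.

**Motivation and applications.** ICNNs were introduced by Amos, Xu and Kolter [1] as an architecture that guarantees convexity. They are used where one has to optimize over the input of a learned function, as in control [7]. It is therefore natural to ask how much depth this guarantee costs. The question is most delicate in low dimension, where the known obstructions, such as large simplices, do not exist.

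## 2 Monotone networks

Bakaev et al. [2] proved that the depth hierarchy of monotone networks is infinite. Their function of depth $k$ comes from the Schläfli orthoscheme and has $k$ variables. We show that two variables suffice for all levels.

For $t>0$ let
$$\ell_t(x_1,x_2)=t x_1+t^2x_2-t^3 .$$
Put $T_m=\{4,4^2,\dots,4^m\}$ and define
$$f_m(x_1,x_2)=\max_{t\in T_m}\ell_t(x_1,x_2),\qquad F_m(x_1,x_2,x_3)=\max_{t\in T_m}\,(t x_1+t^2x_2+t^3x_3).$$
Then $f_m(x_1,x_2)=F_m(x_1,x_2,-1)$, and $F_m$ is the support function of the cyclic polytope
$$P_m=\mathsf{conv}\{(t,t^2,t^3):t\in T_m\}.$$

**Theorem 1.** *For every $m\ge2$,*
$$f_m\in\mathsf{ReLU}^+_{2,m-1}\setminus\mathsf{ReLU}^+_{2,m-2}\qquad\text{and}\qquad F_m\in\mathsf{ReLU}^+_{3,m-1}\setminus\mathsf{ReLU}^+_{3,m-2}.$$

The upper bounds follow from (2): when the pieces are listed by increasing $t$, all weights are non-negative. The lower bounds hold even for ICNNs, as the next section shows.

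## 3 Input convex neural networks

Several depth lower bounds for ICNNs are known. The maximum of $n$ numbers has ICNN depth $n-1$ [2]. Gagneux et al. [10] found a convex function in $\mathsf{ReLU}_{2,2}\setminus\mathsf{ICNN}_{2,2}$. Valerdi [13] proved that depth is unbounded for polytopes in $\mathbb R^4$. His argument follows a large clique in the graph of a cyclic polytope through Minkowski sums.

The graph of a $3$-polytope is planar and has no large clique. Bakaev et al. [2] instead followed a chain of triangles, and used isoperimetry to construct $3$-polytopes with $m$ vertices and ICNN depth $\Omega(\sqrt m)$. This gives, for every $k$, a function
$$F\in\mathsf{ICNN}_{3,O(k^2)}\cap\mathsf{ReLU}_{3,2}\qquad\text{with}\qquad F\notin\mathsf{ICNN}_{3,k}.$$
Planar graphs have separators of size $O(\sqrt m)$, so that method stops at the square root. We close the gap between $\Omega(\sqrt m)$ and $m-1$.

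**Theorem 2 (main theorem).** *For every $m\ge2$, the functions $f_m$ and $F_m$ have $m$ pieces, and*
$$f_m\in\mathsf{ICNN}_{2,m-1}\setminus\mathsf{ICNN}_{2,m-2},\qquad F_m\in\mathsf{ICNN}_{3,m-1}\setminus\mathsf{ICNN}_{3,m-2}.$$
*Both are computed by depth-$2$ ReLU networks with $O(m)$ gates and edges.*

Taking $m=k+2$ replaces $O(k^2)$ above by $k+1$, which is the smallest possible value. Adding dummy variables gives the worst case in higher dimensions as well.

**Corollary 3.** *For $n\ge2$, the largest ICNN depth of a convex function in $\mathsf{CPWL}_n$ with $m$ pieces is exactly $m-1$. For $n\ge3$, the largest ICNN depth of a polytope in $\mathbb R^n$ with $m$ vertices is exactly $m-1$.*

Neither dimension can be lowered. Convex functions in $\mathsf{CPWL}_1$ have depth at most one, and polygons have depth at most two (Appendix A).

*Proof sketch of Theorem 2.* Order the linear regions of $f_m$ by increasing $t$. The convex hull of any two regions meets every region that precedes the later of the two. Suppose that a convex function is affine on each region in some subfamily. If it uses the same affine function on two of them, convexity forces it to use that function on the first two as well. So one inequality between two pieces certifies that all the pieces are distinct. This inequality passes from a sum to one of its summands, and a ReLU gate accounts for only one piece.

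The full proof is in Appendix B.

Valerdi [13] studies a stronger model, in which a gate takes the maximum of two previously computed functions. He asks whether $3$-polytopes have bounded depth in it. More generally, call affine functions *depth-$0$ $r$-maxout functions*. Call a finite sum of maxima of $r$ functions of depth $k-1$ a *depth-$k$ $r$-maxout function*. The same proof gives the exact answer for these models.

**Corollary 4.** *For $r\ge2$, the least $r$-maxout depth of $f_m$, and of $F_m$, is $\lceil\log_r m\rceil$.*

One may ask whether an approximation can be shallower than an exact representation. For simplices, negative answers were proved in [4, 5] by following a ratio of additive functionals through Minkowski sums. An argument in the same spirit applies to $f_m$.

**Theorem 5.** *There is a constant $C>0$ such that for every $m\ge2$ and every $g\in\mathsf{ICNN}_{2,m-2}$,*
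$$\max_{x\in[-100^m,100^m]^2}|g(x)-f_m(x)|\ \ge\ 2^{-Cm^2}.$$
*The same holds if the ReLU gates are replaced by arbitrary convex non-decreasing functions $\mathbb R\to\mathbb R$.*

The proof is in Appendix C.

Theorem 2 depends on the coordinates of $P_m$. No argument that sees only the face lattice can prove it.

**Proposition 6.** *For every $m\ge5$, some polytope combinatorially equivalent to $P_m$ has ICNN depth at most $4$.*

There is nevertheless a linear lower bound that does depend only on the graph.

**Theorem 7.** *A simplicial $3$-polytope whose graph has diameter $\Delta$ has ICNN depth at least $(\Delta-1)/8$.*

*Proof sketch.* The breadth-first layers of the graph contain many nested rings. In a Minkowski summand, each ring is scaled by a single factor. If a ring shrinks to a point, then so does everything on one side of it. Hence some summand keeps all the rings in a suitable family. A ReLU gate damages at most two of them.

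The full proof is in Appendix D. The theorem shows that exponentially large coordinates are not needed for linear depth.

**Corollary 8.** *For every $m\ge4$, there is a $3$-polytope with $m$ vertices, integer coordinates of size $O(m^8)$, and ICNN depth at least $(m-4)/24$.*

## 4 Limitations and future work

Our results determine the worst-case depth for a given number of pieces. They do not give a formula for the depth of a given polytope, and Proposition 6 shows that such a formula must involve geometry. The coordinates of $P_m$ have $O(m)$ bits. With $O(\log m)$ bits we obtain linear depth, but we do not know whether $m-1$ can be attained. Finally, Theorem 5 has the exact depth threshold but a very small error, and we have not tried to optimize that error.

## A Newton polytopes

A polytope $P$ is the Newton polytope of $h_P$, and its vertices correspond to the pieces of $h_P$. Sums of support functions correspond to Minkowski sums. Taking the convex hull with one more point increases the ICNN depth by at most one. Every polygon is a Minkowski sum of segments and triangles [11, Section 15.1], so polygons have ICNN depth at most two.

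*Proof of Proposition 6.* Label the vertices of $P_m$ by $1,\dots,m$ in increasing order of $t$. By Gale's evenness condition [11], its facets are $\{1,i,i+1\}$ for $2\le i\le m-1$, and $\{i,i+1,m\}$ for $1\le i\le m-2$.

Take a convex polygon in the plane $x_3=0$ with consecutive vertices $q,w_2,\dots,w_{m-1}$. Put $w_1=q+e_3$ and $w_m=q-e_3$. Each edge $w_iw_{i+1}$ of the polygon gives two facets of $\mathsf{conv}\{w_1,\dots,w_m\}$, one containing $w_1$ and one containing $w_m$. The two edges at $q$ give the facets $w_1w_mw_2$ and $w_1w_mw_{m-1}$. This is the list above. The polytope is obtained from the polygon $\mathsf{conv}\{w_2,\dots,w_{m-1}\}$ by adding two points, so its depth is at most $4$. ∎

The lower bounds are easiest to prove on the side of functions. We use three standard properties of convexity.

**Fact 9.** *Let $g:\mathbb R^n\to\mathbb R$ be convex, let $L$ be affine, and let $U$ be non-empty, open and convex.*

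1. *If $g=L$ on $U$, then $g\ge L$ everywhere and the set $\{g=L\}$ is convex.*
2. *If $g$ is affine on $U$ and is a finite sum of convex functions, then every summand is affine on $U$.*
3. *If $g\le L$ on $U$, with equality at some point of $U$, then $g=L$ on $U$.*

*Proof.* In (1), an interior point of $U$ is a local, and hence global, minimum of $g-L$. So $\{g=L\}=\{g-L\le0\}$, which is convex. In (2), each summand is both convex and concave on $U$. In (3), the convex function $g-L$ attains its maximum over $U$ at an interior point, so it is constant on $U$. ∎

## B Lower bounds for ICNNs

This appendix proves Theorem 2 and Corollary 4.

### Proof outline

As in [2, 13], we move from the output of the network towards the inputs and follow a structure that survives in some summand of every sum. In those works, the structure is a rigid set of edges. Here it is a family of linear regions carrying distinct affine functions. The regions need not be adjacent, and this is why planar separators do not limit the argument.

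### Interlocked sets

Call a sequence $U_1,\dots,U_m$ of non-empty open convex subsets of $\mathbb R^n$ *interlocked* if
$$U_l\cap\mathsf{conv}(U_i\cup U_j)\neq\emptyset\qquad\text{whenever } i<j\text{ and }l<j .$$
Fix such a sequence. A convex function $g:\mathbb R^n\to\mathbb R$ *separates* a set $I\subseteq[m]$ if it agrees with an affine function $L_i$ on $U_i$ for each $i\in I$, and these $L_i$ are pairwise distinct.

**Lemma 10.** *Let $|I|\ge2$, and let $i_1<i_2$ be the two smallest elements of $I$. Let $g$ be convex and agree with an affine function $L_i$ on $U_i$ for each $i\in I$. If $L_{i_1}\ne L_{i_2}$, then $g$ separates $I$.*

*Proof.* Suppose that $L_i=L_j$ for some $i<j$ in $I$. By Fact 9(1), $g=L_j$ on the open set $\mathsf{conv}(U_i\cup U_j)$. For every $l\in I$ with $l<j$, this set meets $U_l$ in a non-empty open set, so $L_l=L_j$. Since $i_1<i_2\le j$, we get $L_{i_1}=L_j=L_{i_2}$, a contradiction. ∎

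**Lemma 11.** *Let $g_1,\dots,g_q$ be convex.*

1. *If $g_1+\dots+g_q$ separates $I$, then some $g_r$ separates $I$.*
2. *If $\max\{g_1,\dots,g_q\}$ separates $I$, then $I=I_1\cup\dots\cup I_q$, where $g_r$ separates $I_r$ for each $r$.*

*Proof.* (1) By Fact 9(2), every $g_r$ is affine on $U_i$ for every $i\in I$. This suffices when $|I|\le1$. Otherwise, the sum uses different affine functions on $U_{i_1}$ and $U_{i_2}$, so some summand does too. By Lemma 10, that summand separates $I$.

(2) For $i\in I$, let $L_i$ be the affine function that agrees with the maximum on $U_i$. Pick $y\in U_i$ and an index $r$ with $g_r(y)=L_i(y)$. Since $g_r\le L_i$ on $U_i$, Fact 9(3) gives $g_r=L_i$ on $U_i$. Put $i$ in $I_r$. ∎

**Lemma 12.** *If $g\in\mathsf{ICNN}_{n,k}$ separates $I$, then $|I|\le k+1$. If a depth-$k$ $r$-maxout function separates $I$, then $|I|\le r^k$.*

*Proof.* We use induction on $k$. An affine function separates only sets of size at most one, which settles $k=0$.

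For $k\ge1$, apply Lemma 11(1) to the sum (1). Either the affine summand separates $I$, and we are done, or $I$ is separated by $\max\{h,0\}$ for some $h\in\mathsf{ICNN}_{n,k-1}$. In the second case, Lemma 11(2) and induction give $|I|\le k+1$. For maxout functions, the same two steps give $|I|\le r\cdot r^{k-1}$. ∎

### The construction

It remains to show that the linear regions of $f_m$ are interlocked. Define
$$z(t,a)=(2at-t^2,\ 2t-a)\in\mathbb R^2 .$$
Expanding both sides gives
$$\ell_t(z(t,a))-\ell_s(z(t,a))=(t-s)^2(a+s). \tag{3}$$
For $i\in[m]$ and $t=4^i$, let
$$U_i=\{x:\ell_t(x)>\ell_s(x)\text{ for all }s\in T_m\setminus\{t\}\},\qquad S_i=\{z(t,a):0\le a\le16^m\}.$$
The set $U_i$ is open and convex, and $f_m=\ell_t$ on it. By (3), it contains the segment $S_i$. In particular, $f_m$ has $m$ pieces. So does $F_m$, because each of its $m$ linear functions is the unique maximum at a point $(z(t,0),-1)$.

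**Lemma 13.** *If $i<j$ and $l<j$, then $S_l$ meets $\mathsf{conv}(S_i\cup S_j)$. Hence $U_1,\dots,U_m$ is interlocked.*

*Proof.* The case $l=i$ is trivial. For the other cases, fix $r<s<t$ in $T_m$.

*Case $i<l<j$.* Take $(r,s,t)=(4^i,4^l,4^j)$. The map
$$\tau\mapsto z\Big(\tau,\frac{\tau-r}2\Big)=\Big(-r\tau,\ \frac{3\tau+r}2\Big)$$
is affine. Its values at $r,s,t$ lie in $S_i,S_l,S_j$, respectively. Since $r<s<t$, the second value lies between the other two.

*Case $l<i<j$.* Take $(r,s,t)=(4^l,4^i,4^j)$. Since $t\ge4s$, we have $t+r-4s\ge r$. Therefore
$$a=\frac{2(s-r)(t-s)}{t+r-4s}$$
satisfies $0<a\le 2st/r\le16^m$, and $z(s,a)\in S_i$.

The points $z(r,0)\in S_l$ and $z(t,0)\in S_j$ lie on the line
$$2x_1+(r+t)x_2=2rt .$$
So does $z(s,a)$, because at that point the left side equals
$$2s(r+t)-2s^2-a(t+r-4s)=2s(r+t)-2s^2-2(s-r)(t-s)=2rt .$$
This line is parametrized by $x_2$. Since $t-s>t+r-4s>0$, we have $a>2(s-r)$, and thus
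$$2s-a<2r<2t .$$
These are the second coordinates of $z(s,a)$, $z(r,0)$ and $z(t,0)$. So $z(r,0)$ lies between the other two points. ∎

### The lower bound proof

*Proof of Theorem 2.* The function $f_m$ separates $[m]$. By Lemmas 12 and 13, $f_m\in\mathsf{ICNN}_{2,k}$ implies $k\ge m-1$. Substituting $x_3=-1$ turns an ICNN for $F_m$ into an ICNN for $f_m$ of no greater depth, so the same bound holds for $F_m$. The matching upper bound is (2).

It remains to construct the depth-$2$ network. We use an instance of the subdivision method of [3], which we verify directly. Fix $x\in\mathbb R^3$, and let $p(t)=tx_1+t^2x_2+t^3x_3$. Write
$$p_i=p(4^i),\qquad q_i=\max\{p_1,p_m,p_i\}.$$
There are no $i<j<l$ with $q_j<\min\{q_i,q_l\}$. Otherwise, $1<i<j<l<m$ and
$$p_1<p_i>p_j<p_l>p_m .$$
The derivative $p'$ would then change sign three times, although its degree is at most two.

It follows that $q_1,\dots,q_m$ weakly increases and then weakly decreases. Its positive increments therefore add up to $\max_i q_i-q_1$. That is,
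$$F_m(x)=\max\{p_1,p_m\}+\sum_{i=1}^{m-1}\Big(\max\{p_1,p_m,p_i,p_{i+1}\}-\max\{p_1,p_m,p_i\}\Big).$$
Each $p_i$ is linear in $x$. A maximum of at most four linear functions has a depth-$2$ network of constant size. This gives the network for $F_m$, and setting $x_3=-1$ gives the one for $f_m$. ∎

*Proof of Corollary 4.* Lemmas 12 and 13 give $r^k\ge m$ for $f_m$, and restriction gives the same bound for $F_m$. A balanced tree of maxima attains it. ∎

## C Inapproximability

We prove Theorem 5 by making Lemmas 10 and 12 quantitative. Fix $m\ge2$ and let $D=[-100^m,100^m]^2$. For an affine function $A$, write $\|A\|=\max_D|A|$.

Enlarge each segment $S_i$ to the parallelogram
$$K_i=\{z(4^i,a)+(\eta,0):\ -1\le a\le16^m+1,\ |\eta|\le1\}\subseteq D .$$
Its centre $c_i$ lies in $S_i$. Also $K_i\subseteq U_i$. Indeed, let $t=4^i$ and $s\in T_m\setminus\{t\}$. By (3), on $K_i$ we have $\ell_t-\ell_s\ge3(t-s)^2-|t-s|>0$.

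Around every point of $S_i$, the parallelogram $K_i$ contains a disc of radius $\rho=4^{-m}/3$. Put
$$B=1+\operatorname{diam}(D)/\rho=2^{O(m)} .$$

**Claim 14.** *Let $A$ be affine, let $\alpha,\beta\ge0$, and let $w\in S_i$. If $A\ge-\alpha$ on $K_i$ and $A(w)\le\beta$, then $\|A\|\le B(\alpha+\beta)$.*

*Proof.* The disc around $w$ gives $A(w)-\rho|\nabla A|\ge-\alpha$. So $|\nabla A|\le(\alpha+\beta)/\rho$. Also $|A(w)|\le\alpha+\beta$. ∎

Let $g:\mathbb R^2\to\mathbb R$ be convex. An affine function $L$ *supports* $g$ at $c$ if $L\le g$ and $L(c)=g(c)$. We measure how far $g$ is from being affine on $K_i$ by
$$\delta_i(g)=\sum_{v\text{ a vertex of }K_i}g(v)-4g(c_i)\ \ge0 .$$
If $L$ supports $g$ at $c_i$, then the values of $g-L$ at the four vertices are non-negative and add up to $\delta_i(g)$. By convexity,
$$0\le g-L\le\delta_i(g)\quad\text{on }K_i. \tag{4}$$
We measure how well $g$ distinguishes $K_i$ from $K_j$ by
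$$\sigma_{ij}(g)=\min\{\|L_i-L_j\|:\ L_i\text{ supports }g\text{ at }c_i,\ L_j\text{ supports }g\text{ at }c_j\}.$$
The minimum exists because subdifferentials are non-empty and compact.

For $I\subseteq[m]$ with two smallest elements $i_1<i_2$, put
$$\sigma_I=\sigma_{i_1i_2},\qquad \delta_I=\sum_{i\in I}\delta_i .$$
The functional $\delta_I$ is additive. The functional $\sigma_I$ is subadditive, because a sum of supporting functions supports the sum. Both vanish on affine functions.

**Lemma 15.** *For every convex $g$ and all $i<j$ in $I$,*
$$\sigma_I(g)\le4B\big(\sigma_{ij}(g)+\delta_I(g)\big).$$

*Proof.* Write $\sigma=\sigma_{ij}(g)$ and $\delta=\delta_I(g)$. For each $l\in I$, choose $L_l$ supporting $g$ at $c_l$, in such a way that $\|L_i-L_j\|=\sigma$. By (4), the convex function $g-L_j$ is at most $\sigma+\delta$ on $K_i\cup K_j$, and hence on the convex hull of this set.

Let $l\in I$ with $l<j$. Lemma 13 gives a point $w\in S_l$ in that convex hull, so
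$$(L_l-L_j)(w)\le(g-L_j)(w)\le\sigma+\delta .$$
On $K_l$ we have $L_l-L_j\ge L_l-g\ge-\delta$. By Claim 14, $\|L_l-L_j\|\le B(\sigma+2\delta)$. This bound is trivial for $l=j$. Apply it to $l=i_1$ and $l=i_2$, and use the triangle inequality. ∎

**Lemma 16.** *If $g\in\mathsf{ICNN}_{2,k}$ and $|I|=k+2$, then $\sigma_I(g)\le(5B)^k\,\delta_I(g)$.*

*Proof.* Define $A_0=0$ and $A_k=4B(A_{k-1}+1)$, so that $A_k+1\le(5B)^k$. We prove $\sigma_I(g)\le A_k\delta_I(g)$ by induction on $k$. The case $k=0$ is immediate.

For $k\ge1$, the inequality is preserved by sums and holds for affine functions. So we may assume that $g=\mathsf{ReLU}(h)$ with $h\in\mathsf{ICNN}_{2,k-1}$.

Suppose first that $g(c_i)=g(c_j)=0$ for two indices $i<j$ in $I$. The zero function supports $g$ at both points, so $\sigma_{ij}(g)=0$. Lemma 15 gives $\sigma_I(g)\le4B\delta_I(g)\le A_k\delta_I(g)$.

Otherwise, there is $J\subset I$ of size $k+1$ such that $h(c_i)=g(c_i)$ for all $i\in J$. Since $h\le g$, we have $\delta_J(h)\le\delta_J(g)\le\delta_I(g)$. Moreover, for $i\in J$, a function that supports $h$ at $c_i$ also supports $g$ there. Hence
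$$\sigma_J(g)\le\sigma_J(h)\le A_{k-1}\delta_J(h)\le A_{k-1}\delta_I(g).$$
Lemma 15, applied to the two smallest elements of $J$, completes the induction. ∎

*Proof of Theorem 5.* Let $g\in\mathsf{ICNN}_{2,m-2}$ satisfy $|g-f_m|\le\varepsilon$ on $D$. Since $f_m$ is affine on each $K_i$, we have $\delta_i(g)\le8\varepsilon$. Lemma 16 with $I=[m]$ gives
$$\sigma_{12}(g)\le8m(5B)^{m-2}\varepsilon .$$
If $L_i$ supports $g$ at $c_i$, then $\ell_{4^i}-L_i$ is at least $-\varepsilon$ on $K_i$ and at most $\varepsilon$ at $c_i$. By Claim 14, $\|\ell_{4^i}-L_i\|\le2B\varepsilon$. Therefore
$$1\le\|\ell_4-\ell_{16}\|\le\big(4B+8m(5B)^{m-2}\big)\varepsilon .$$
Since $B=2^{O(m)}$, this gives $\varepsilon\ge2^{-O(m^2)}$.

Now let $\varphi:\mathbb R\to\mathbb R$ be convex and non-decreasing. On a compact interval, $\varphi$ is a uniform limit of its piecewise affine interpolants. These have the form
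$$u\mapsto a+bu+\sum_j b_j\,\mathsf{ReLU}(u-u_j),\qquad b,b_j\ge0 .$$
Replace the activations by such interpolants, layer by layer. This shows that a depth-$(m-2)$ network with convex non-decreasing activations is a uniform limit on $D$ of functions in $\mathsf{ICNN}_{2,m-2}$. The bound passes to the limit. ∎

## D Depth lower bounds from the diameter

Let $P\subset\mathbb R^3$ be a simplicial $3$-polytope with vertex set $V$ and graph diameter $\Delta$. We may assume $\Delta\ge2$. The normal cones
$$N_v=\{x:h_P(x)=\langle v,x\rangle\}\qquad(v\in V)$$
are full-dimensional and cover $\mathbb R^3$. If $u,v$ are adjacent, then $N_u\cap N_v$ spans $(u-v)^\perp$. If they are distinct and not adjacent, then $N_u\cap N_v=\{0\}$, because all facets are triangles.

For $Z\subseteq V$, write $X(Z)=\bigcup_{v\in Z}N_v$. Write $Z^+$ for $Z$ together with all its neighbours.

### Chains of triangles

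Let $Z$ be a non-empty connected set of vertices. A convex function $g:\mathbb R^3\to\mathbb R$ *copies $Z$ with factor $\lambda\ge0$* if $g-\lambda h_P$ agrees with a single affine function on $X(Z^+)$. The factor is unique, because $h_P$ does not agree with a single affine function on $X(Z^+)$.

The next lemma is Shephard's argument for chains of triangles [12], as used in [2], stated for functions.

**Lemma 17.** *If a sum of convex functions $g_r$ copies $Z$ with factor $\lambda$, then each $g_r$ copies $Z$ with some factor $\lambda_r\ge0$, and $\sum_r\lambda_r=\lambda$.*

*Proof.* Fix $r$. By Fact 9(2) and continuity, for each $v\in Z^+$ there is a vector $w_v$ with $g_r(x)=g_r(0)+\langle w_v,x\rangle$ on $N_v$. For adjacent $u,v\in Z^+$, the two formulas agree on $N_u\cap N_v$. So
$$w_u-w_v=\mu_{uv}(u-v)$$
for a scalar $\mu_{uv}$. Fact 9(1), applied at an interior point of $N_u$, shows that $\mu_{uv}\ge0$.

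Up to scaling, the three edge vectors of a triangle satisfy only one linear relation. Thus $\mu$ takes the same value on the three edges of a facet whose vertices lie in $Z^+$. The facets that meet $Z$ are connected through shared edges, and their vertices form $Z^+$. Hence $\mu$ has a constant value $\lambda_r$ on their edges, and $w_v-\lambda_rv$ does not depend on $v\in Z^+$. So $g_r$ copies $Z$ with factor $\lambda_r$. Uniqueness of the factor gives $\sum_r\lambda_r=\lambda$. ∎

### Nested rings

Fix vertices $o,w$ at distance $\Delta$. For odd $j$ with $1\le j\le\Delta-1$, partition $V$ into three sets:

- $W_j$ is the component of $w$ in the graph induced by the vertices at distance more than $j$ from $o$.
- The *ring* $Z_j$ consists of the vertices outside $W_j$ that have a neighbour in $W_j$.
- $O_j$ consists of the remaining vertices.

There are $\lfloor\Delta/2\rfloor$ rings. All vertices of $Z_j$ are at distance exactly $j$ from $o$. If $i<j$ are odd, then $j\ge i+2$, and so
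$$Z_i^+\subseteq O_j\qquad\text{and}\qquad Z_j^+\subseteq W_i . \tag{5}$$

Each ring is connected. Indeed, $W_j$ is connected, and so is its complement, since each vertex of the complement has a path to $o$ that avoids $W_j$. By planar duality [9, Section 4.6], the edges leaving $W_j$ form a cycle in the dual graph. Consecutive edges of this cycle lie in a common triangle. Their endpoints outside $W_j$ are therefore equal or adjacent, and these endpoints make up $Z_j$.

No edge joins $O_j$ to $W_j$. So the closed sets $X(O_j)$ and $X(W_j)$ meet only at the origin, which gives the following property.

> (6) A connected subset of $\mathbb R^3\setminus\{0\}$ that meets both $X(O_j)$ and $X(W_j)$ also meets $X(Z_j)$.

**Lemma 18.** *There is an ordered family $\mathcal R$ of at least $(\Delta-1)/4$ rings such that $X(Z^+)\subseteq\mathsf{conv}\,X(Y)$ whenever $Z$ precedes $Y$ in $\mathcal R$.*

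*Proof.* The set $C_j=\mathsf{conv}\,X(Z_j)$ is a convex cone that contains $0$ and has an interior point $c$. Its complement is empty or connected. Indeed, if $C_j\ne\mathbb R^3$, then $-c\notin C_j$, and the segment from any $y\notin C_j$ to $-c$ avoids $C_j$.

The complement of $C_j$ misses $X(Z_j)$. By (6), the cone $C_j$ contains $X(O_j)$ or contains $X(W_j)$. One of these alternatives holds for at least half of the rings. Order those rings by increasing $j$ in the first case, and by decreasing $j$ in the second. Then apply (5). ∎

### The lower bound proof

Say that $g$ *carries* a subfamily $\mathcal S\subseteq\mathcal R$ if it copies every ring in $\mathcal S$ with a positive factor.

**Lemma 19.** *If a sum of convex functions carries $\mathcal S$, then some summand carries $\mathcal S$.*

*Proof.* Assume that $\mathcal S$ is non-empty, and let $Z$ be its first ring. By Lemma 17, every summand copies every ring in $\mathcal S$, and some summand $g_r$ copies $Z$ with a positive factor.

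Suppose that $g_r$ copies a later ring $Y$ with factor zero. Then it agrees with a single affine function on $X(Y)$. By Fact 9(1), it agrees with that function on $\mathsf{conv}\,X(Y)$, which contains $X(Z^+)$. This contradicts the positive factor of $Z$. ∎

**Lemma 20.** *If $h$ is convex and $g=\mathsf{ReLU}(h)$ carries $\mathcal S$, then $h$ carries all but at most two of the rings in $\mathcal S$.*

*Proof.* Call a ring $Z\in\mathcal S$ *hit* if $g$ vanishes identically on $N_v$ for some $v\in Z^+$. Suppose that $Z$ is not hit. On each $N_v$ with $v\in Z^+$, the function $g$ is affine, non-negative and not identically zero. So it is positive on the interior, and $h=g$ on $N_v$ by continuity. Hence $h$ copies $Z$ with the same factor as $g$.

It remains to rule out three hit rings $Z_i,Z_j,Z_l$ with $i<j<l$. The zero set $E$ of $g$ is convex. By (5), it contains a cone $N_u$ with $u\in O_j$ and a cone $N_{u'}$ with $u'\in W_j$. The set $\operatorname{int}(E)\setminus\{0\}$ is connected, so by (6) it meets $N_v$ for some $v\in Z_j$. Being open, it meets the interior of $N_v$. Since $g$ is affine on $N_v$, it vanishes on all of $N_v$.

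Let $\lambda>0$ be the factor with which $g$ copies $Z_j$. For each neighbour $y$ of $v$, we then have $g(x)=\lambda\langle y-v,x\rangle$ on $N_y$. By Fact 9(1),
$$g(x)\ge\lambda\langle y-v,x\rangle\qquad\text{for all }x\in\mathbb R^3 .$$
Every $x\notin N_v$ satisfies $\langle y-v,x\rangle>0$ for some neighbour $y$ of $v$. Therefore $E=N_v$, which contradicts $N_u\subseteq E$. ∎

*Proof of Theorem 7.* An affine function carries no ring. By (1), Lemmas 19 and 20, and induction, a function in $\mathsf{ICNN}_{3,k}$ carries at most $2k$ rings. The function $h_P$ carries all of $\mathcal R$. So $h_P\in\mathsf{ICNN}_{3,k}$ implies $2k\ge(\Delta-1)/4$. ∎

*Proof of Corollary 8.* Start with a tetrahedron $v_1v_2v_3v_4$. For $i=5,\dots,m$, stack a vertex $v_i$ on the facet $v_{i-3}v_{i-2}v_{i-1}$. In the resulting simplicial polytope, distinct vertices $v_i,v_j$ are adjacent exactly when $|i-j|\le3$. Its diameter is therefore at least $(m-1)/3$, and by Theorem 7 every realization has ICNN depth at least $(m-4)/24$.

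Demaine and Schulz [8, Theorem 1] proved that every stacked $3$-polytope with $m$ vertices has a realization with integer coordinates of size $O(m^{3\log_26})$. Since $3\log_26<8$, the corollary follows. ∎
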